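\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\BQP}{\mathrm{BQP}}

\title{The Chv\'atal Rank of the Tur\'an Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Tur\'an polytope of an $r$-uniform hypergraph $G$ on $n$ vertices is the convex hull of its edge sets without a clique of size $a$. Fix $a>r\geq 2$. We show that when $G$ is complete, the natural relaxation of this polytope has Chv\'atal rank $\Theta(n^{2r})$, the largest order possible in its dimension. This remains true after adding all facets with coefficients up to $2^{cn^r}$, for some $c>0$. We also show that the Tur\'an density is a threshold for the rank: at this density the rank can be zero, while every $G$ whose density exceeds it by a constant has rank $n^{2r-o(1)}$. In contrast, for $r=2$, the single inequality expressing Tur\'an's theorem has a proof with at most $n^{2a+2}$ Chv\'atal--Gomory cuts.
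\end{abstract}

\maketitle

\section{Introduction}

Tur\'an's theorem determines how many edges a graph on $n$ vertices can have if it has no clique of size $a$. The corresponding number $ex(n,a,r)$ for $r$-uniform hypergraphs is not understood when $a>r\geq 3$. Even the \emph{Tur\'an density} $\pi(a,r)=\lim_{n\to\infty} ex(n,a,r)/\binom nr$ is unknown in all of these cases.

Raymond \cite{Ray} proposed to study the problem through the \emph{Tur\'an polytope} $T(G,a,r)$, the convex hull of the $a$-clique-free edge sets of a host hypergraph $G$. She derived Tur\'an's theorem by Chv\'atal--Gomory cuts, and she found facets coming from cliques, doubled vertices, hyperwheels and hyperwebs. Her paper ends with two suggestions. The polytope as a whole is probably very complex, and yet well-chosen cuts might succeed in the one direction that the Tur\'an problem asks about. We study both suggestions, with cuts as the measure of complexity.

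Our main results concern the \emph{Chv\'atal rank}, the number of rounds of cuts needed to turn a relaxation into its integer hull. Every polytope in $[0,1]^d$ has rank $O(d^2)$ \cite{DP}. Fix $a>r\geq 2$. We prove in Theorem~\ref{thm:main} that, for the complete host, the natural relaxation of the Tur\'an polytope attains this bound: its rank is
$$\Theta\left(\binom nr^2\right).$$
For instance, $\Theta(n^4)$ rounds are needed to describe triangle-free graphs, although fewer than $n$ rounds give Mantel's theorem \cite{Ray}. The lower bound holds for every relaxation whose integer coefficients are at most $2^{cn^r}$, for some $c=c(a,r)>0$. Thus adding all the facets in \cite{Ray}, or even all valid inequalities with $0/1$ coefficients, does not change the order of the rank.

We then ask which hosts behave in this way. An extremal clique-free host has at least $\pi(a,r)\binom nr$ edges, and its Tur\'an polytope is a cube, so the rank is zero. We prove in Theorem~\ref{thm:dense} that, for fixed $\delta>0$, \emph{every} host with at least $(\pi(a,r)+\delta)\binom nr$ edges has rank
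$$n^{2r-o(1)}.$$
So the Tur\'an density, whatever its value, is exactly the point at which the smallest possible rank jumps from zero to nearly the largest order allowed by the dimension.

For graphs, the all-ones direction is much easier. The derivation in \cite{Ray} uses one inequality for each set of at least $a$ vertices, hence about $2^n$ cuts for fixed $a$. We show in Theorem~\ref{thm:short} that $n^{2a+2}$ cuts suffice. Our lower bounds concern other directions, and they say nothing about the value of $ex(n,a,r)$.

\subsection{Some Notation}

We write $[n]=\{1,\ldots,n\}$. An \emph{$r$-graph} is an $r$-uniform hypergraph, and $K_n^r$ is the complete one. A \emph{$t$-clique} is a set of $t$ vertices all of whose $r$-subsets are edges. The stable set polytope of a graph $\Gamma$ is $\STAB(\Gamma)$. The \emph{Boolean quadric polytope} $\BQP(B)$ of a graph $B$ is the convex hull of the vectors
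$$\hat y=\left((y_i)_{i\in V(B)},\,(y_iy_j)_{ij\in E(B)}\right),\qquad y\in\{0,1\}^{V(B)}.$$
Affine functions on $\BQP(B)$ are thus multilinear polynomials of degree at most two whose quadratic terms lie on edges of $B$.

\subsection{Previous Work}

Chv\'atal, Cook and Hartmann \cite{CCH} proved rank lower bounds for several classical formulations. These bounds, like the other published ones we know of for such formulations, are at most linear in the dimension. Rothvo\ss{} and Sanit\`a \cite{RS} obtained rank $\Omega(d^2)$ by adding one fractional point to a knapsack polytope with random exponentially large weights. Del Pia \cite{DP} recently proved the matching upper bound, improving on the $O(d^2\log d)$ of Eisenbrand and Schulz \cite{ES}.

As in \cite{CCH,RS}, we follow a point that approaches the integer hull along a segment. As in \cite{RS}, its progress is slow because a certain normal vector is badly approximated by short integer vectors. Our first task is to produce this behavior with a chain of constraints of bounded size. Our second is to fit a chain of length about $n^r$ on only $n$ vertices without creating unwanted cliques. Other tools are credited where they are used.

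\section{A Short Cutting-Plane Proof of Tur\'an's Theorem}

\subsection{Model}

\begin{definition}
For an $r$-graph $G$, let
$$P(G,a,r)=\Big\{x\in[0,1]^{E(G)} \;\Big|\; \sum_{e\subseteq Q}x_e\leq\binom ar-1\ \text{ for all $a$-cliques $Q$ of $G$}\Big\}.$$
The \emph{Tur\'an polytope} $T(G,a,r)$ is the convex hull of the integer points of $P(G,a,r)$. A \emph{relaxation} of it is a rational polytope $R$ with $T(G,a,r)\subseteq R\subseteq P(G,a,r)$. A polytope has \emph{coefficients at most $M$} if it can be described by inequalities $\alpha^Tx\leq b$ with $\alpha$ integral and $\|\alpha\|_\infty\leq M$.
\end{definition}

\begin{definition}
A \emph{(Chv\'atal--Gomory) cut} for a rational polytope $R$ is an inequality $\alpha^Tx\leq b$, with $\alpha$ and $b$ integral, such that $\alpha^Tx<b+1$ on $R$. A \emph{round} intersects $R$ with all of its cuts. The \emph{Chv\'atal rank} of $R$ is the number of rounds needed to reach its integer hull. An inequality is \emph{derived with $L$ cuts} if it becomes valid after at most $L$ cuts are added one at a time, each being a cut for the current polytope.
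\end{definition}

\subsection{Proof}

We need the standard fact that cuts can be lifted from a face \cite{Sch,DT}.

\begin{lemma}\label{lem:lift}
Let $\alpha^Tx\leq b$ be valid for $R$, with $\alpha$ and $b$ integral. If the face of $R$ on which $\alpha^Tx=b$ can be made empty with $L$ cuts, then $\alpha^Tx\leq b-1$ can be derived from $R$ with $L+1$ cuts.
\end{lemma}

\begin{proof}
Let $g^Tx\leq h$ be a cut for the face. For a large integer $\kappa$, every vertex of $R$ satisfies $(g+\kappa\alpha)^Tx<h+\kappa b+1$. This gives a cut for $R$ with the same effect on the face. After $L$ such cuts we have $\alpha^Tx<b$ on the polytope, so $\alpha^Tx\leq b-1$ is a cut.
\end{proof}

The next proof simulates the greedy choice of a clique of high-degree vertices, a known route to Tur\'an's theorem (see \cite{BN}). The point is that each step can be expressed by linear inequalities.

\begin{theorem}\label{thm:short}
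For $n\geq a\geq3$, the inequality $\sum_e x_e\leq ex(n,a,2)$ can be derived from $P(K_n^2,a,2)$ with $n^{2a+2}$ cuts.
\end{theorem}

\begin{proof}
Put $x_{uu}=0$, $\bar x_{uv}=1-x_{uv}$ and $d(u)=\sum_v x_{uv}$. A \emph{state of order $k$}, where $0\leq k\leq a-1$, consists of vertices $v_1,\ldots,v_k$ and integers $d_1,\ldots,d_k\in\{0,\ldots,n-1\}$ with $\sum_{i<k}(n-d_i)<n$. It is \emph{terminal} if $\sum_{i\leq k}(n-d_i)\geq n$. Its polytope consists of the points of $P(K_n^2,a,2)$ that satisfy $\sum_e x_e\geq ex(n,a,2)+1$ and, for all $i\leq k$,
\begin{equation}\label{eq:state}
d(v_i)=d_i,\qquad x_{v_iv_j}=1\quad(j<i),\qquad d(u)\leq d_i+n\sum_{j<i}\bar x_{uv_j}\quad(u\in[n]).
\end{equation}
We bound the number $L_k$ of cuts needed to empty the polytope of any state of order $k$. We may assume that this polytope is nonempty. Then the $v_i$ are distinct and $d_1\geq\cdots\geq d_k$.

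First suppose that the state is terminal. For each $u$, we derive
\begin{equation}\label{eq:theta}
d(u)-\theta-\sum_{j\leq k}\max(d_j-\theta,0)\,\bar x_{uv_j}\leq0
\end{equation}
for $\theta=d_1,d_1-1,\ldots,d_k$ in turn. The case $\theta=d_1$ is part of \eqref{eq:state}. Suppose \eqref{eq:theta} holds for some $\theta>d_k$, and call its left-hand side $g$. Let $i$ be the first index with $d_i<\theta$, and put $y=\sum_{j<i}\bar x_{uv_j}$. We have $g\leq0$ and $g\leq d(u)-\theta\leq ny-1$. Combining these with weights $1-\frac1n$ and $\frac1n$ gives $g-y\leq-\frac1n$. Hence $g-y\leq-1$ is a cut, and it is \eqref{eq:theta} for $\theta-1$.

After at most $n^2$ cuts we may sum \eqref{eq:theta} over $u$, with $\theta=d_k$. Put $n_j=n-d_j$ for $j<k$ and $n_k=n-\sum_{j<k}n_j$, so that $0<n_k\leq n-d_k$. We obtain
$$2\sum_e x_e\leq nd_k+\sum_{j<k}(d_j-d_k)n_j=\sum_{j\leq k}n_jd_j\leq\sum_{j\leq k}n_j(n-n_j).$$
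The last sum is twice the number of edges of a complete $k$-partite graph, so it is at most $2\,ex(n,a,2)$. The polytope is now empty.

Next suppose that the state is not terminal. It is enough to derive
\begin{equation}\label{eq:nonnbr}
\sum_{j\leq k}\bar x_{uv_j}\geq1\qquad(u\in[n]),
\end{equation}
since these inequalities add up to $\sum_{j\leq k}(n-d_j)\geq n$. If $k=a-1$, they hold already: trivially when $u$ is some $v_j$, and by a clique inequality otherwise.

If $k<a-1$, put $f(u)=d(u)-n\sum_{j\leq k}\bar x_{uv_j}$, which is at most $n-1$. Suppose that $f(u)\leq\theta$ has been derived for all $u$, where $0\leq\theta\leq n-1$. On the face $f(v)=\theta$ we have $n\sum_j\bar x_{vv_j}\leq n-1$, so $\sum_j\bar x_{vv_j}\leq0$ is a cut. After this cut, the face lies in the polytope of the state extended by $v_{k+1}=v$ and $d_{k+1}=\theta$. By Lemma~\ref{lem:lift}, we get $f(v)\leq\theta-1$ with $L_{k+1}+2$ cuts. After $n^2$ such steps we have $f(u)\leq-1$ for all $u$. Thus $\sum_j\bar x_{uv_j}\geq\frac1n$, and $n$ more cuts give \eqref{eq:nonnbr}.

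We have shown that $L_{a-1}\leq n^2$ and $L_k\leq n^2(L_{k+1}+2)+n$. By induction, $L_k+4\leq2n^{2(a-k)}$. Finally, start from $\sum_e x_e\leq\binom n2$ and lower the right-hand side one unit at a time with Lemma~\ref{lem:lift}. This takes at most $\binom n2(L_0+1)\leq n^{2a+2}$ cuts.
\end{proof}

\section{Rank of the Tur\'an Polytope}

After some remarks on faces, we construct a long and narrow graph $B_N$ whose Boolean quadric polytope forces $\Omega(N^2)$ rounds. We then realize this polytope as a face of a Tur\'an polytope by folding hyperwebs. We finish by finding the folded hyperwebs in dense hosts.

\subsection{General polytopal considerations}

For $0/1$-polytopes $T'$ and $T$, write $T'\preceq T$ if some injective affine map with integer coefficients sends $T'$ onto a face of $T$. This relation is transitive. Setting coordinates to zero shows that $T(H,a,r)\preceq T(G,a,r)$ whenever $H\subseteq G$.

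\begin{lemma}\label{lem:apex}
Let $t\geq a>r$ and $z=a-r-1$. If an $r$-graph $G$ on $[n]$ has at least $\delta n^t$ cliques of size $t$, then some $r$-graph $G'$ on $[n]$ has at least $\delta n^{t-z}$ cliques of size $t-z$ and satisfies $T(G',r+1,r)\preceq T(G,a,r)$.
\end{lemma}

\begin{proof}
Some set $Z$ of $z$ vertices lies in at least $\delta n^{t-z}$ of the $t$-cliques. Let $G'$ consist of the edges $e$ disjoint from $Z$ such that $e\cup Z$ is a clique of $G$. It has the required cliques. Fix the edges of $G$ that meet $Z$ to one, and fix the other edges outside $G'$ to zero. A subset of $E(G')$ now yields an $a$-clique exactly when it contains an $(r+1)$-clique. Indeed, an $a$-clique has at least $r+1$ vertices outside $Z$, and every $(r+1)$-clique of $G'$ forms an $a$-clique with $Z$.
\end{proof}

The following construction is standard; see \cite{FMPTW} for a variant.

\begin{definition}
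For a graph $B$, the graph $\Gamma(B)$ has two adjacent vertices $(i,0)$ and $(i,1)$ for each $i\in V(B)$. For each $ij\in E(B)$ and $\xi,\zeta\in\{0,1\}$, it also has a vertex $(ij,\xi,\zeta)$ adjacent to $(i,1-\xi)$ and $(j,1-\zeta)$.
\end{definition}

Note that $\Gamma(B)$ is $3$-colorable, and that $B\subseteq B'$ implies $\Gamma(B)\subseteq\Gamma(B')$.

\begin{lemma}\label{lem:bqp}
We have $\BQP(B)\preceq\STAB(\Gamma(B))$.
\end{lemma}

\begin{proof}
The stable sets that contain a vertex $(i,y_i)$ for every $i$ form a face. Such a set contains at most one of the four vertices belonging to $ij$, namely $(ij,y_i,y_j)$. Requiring exactly one gives a smaller face. Its coordinates are $y_i$, $1-y_i$, $y_iy_j$, $y_i-y_iy_j$, $y_j-y_iy_j$ and $1-y_i-y_j+y_iy_j$.
\end{proof}

\subsection{A face that forces quadratic rank}

Given $\beta\in\{0,1\}^N$, consider the following system in the unknowns $f_i,g_i,h_i$ $(0\leq i\leq N)$ and $f'_i,h'_i$ $(1\leq i\leq N)$:
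\begin{gather*}
f_i=f_i',\quad f_{i-1}=f_i+f_i',\quad h_i=h_i',\quad h_{i-1}=h_i+h_i',\quad g_{i-1}=g_i+\beta_if_i\quad(i\in[N]),\\
g_N=0,\qquad h_0=g_0.
\end{gather*}
Write it as $C\lambda=0$. The entries $c_{ej}$ of $C$ lie in $\{0,\pm1\}$, with at most three nonzero entries in each row and at most four in each column. The system has a nonnegative solution with $f_0>0$, and $2^N$ divides $f_0$ in every integer solution. We need a robust version of the last fact.

\begin{lemma}\label{lem:arith}
There is $\gamma>0$ such that, for every large $N$, some $\beta$ has the following property: every integer vector $\lambda$ with $2^{N/2}\leq f_0\leq2^N$ satisfies $\|C\lambda\|_1\geq\gamma N$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of integer sequences $(z_0,\ldots,z_N)$ with $|z_0|\leq2^{N+1}$ and $\sum_i|z_{i-1}-2z_i|\leq\gamma N$. They satisfy
\begin{equation}\label{eq:halving}
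|z_i-2^{-i}z_0|\leq\gamma N.
\end{equation}
Such a sequence is determined by $z_N$ and the numbers $z_{i-1}-2z_i$. These form an integer vector of $\ell_1$-norm at most $t=\lfloor3\gamma N\rfloor$. Hence $|\mathcal S|\leq2^t\binom{N+1+t}{t}\leq2^{N/10}$ if $\gamma$ is a small enough constant.

Suppose that $\lambda$ violates the property. Adding the rows that involve $g$ gives
\begin{equation}\label{eq:collision}
\Big|h_0-\sum_{i=1}^N\beta_if_i\Big|\leq\gamma N.
\end{equation}
The first two kinds of rows show that $f\in\mathcal S$. By \eqref{eq:halving} and \eqref{eq:collision} we have $|h_0|\leq2^{N+1}$, and so $h\in\mathcal S$ too.

Now fix $f,h\in\mathcal S$ with $f_0\geq2^{N/2}$, and choose $\beta$ uniformly at random. Condition on the bits $\beta_i$ with $i>N/4$. By \eqref{eq:halving}, different choices of the remaining bits give values of $\sum_i\beta_if_i$ that differ by at least $2^{N/4}-\gamma N^2>2\gamma N$. So \eqref{eq:collision} has probability at most $2^{-\lfloor N/4\rfloor}$. There are at most $2^{N/5}$ pairs $(f,h)$, so some $\beta$ avoids \eqref{eq:collision} for all of them.
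\end{proof}

Fix such a $\beta$. We now encode $C$ in a graph.

\begin{definition}
Take binary variables $u_e,v_e$ for each row $e$ of $C$, and $p_j,p_j',o_j,o_j'$ for each column $j$. Put
$$\Lambda_j=\sum_e\left(|c_{ej}|u_e+c_{ej}v_e\right)-p_j-p_j'+o_j+o_j'.$$
The graph $B_N$ has these variables as its vertices. Two of them are adjacent if they occur in a common $\Lambda_j$, except that $u_e$ is never adjacent to $v_e$. A binary assignment $y$ is \emph{tight} if $\Lambda_j(y)\in\{0,1\}$ for all $j$.
\end{definition}

For a graph $D$, let $D^+$ be obtained by replacing each vertex with a clique of size $32$, and each edge with all pairs between the two cliques. Sorting the rows and columns of $C$ by their index $i$ shows that
\begin{equation}\label{eq:narrow}
B_N\subseteq D^+\quad\text{when $D$ is a path on $N+1$ vertices.}
\end{equation}

The inequalities $\Lambda_j(\Lambda_j-1)\geq0$ are classical \cite{BH}. A weighted sum of them is an inequality for $\BQP(B_N)$ only if the missing products $u_ev_e$ cancel, which means that the weights solve $C\lambda=0$. The next lemma is an approximate form of this statement that applies to all valid inequalities.

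\begin{lemma}\label{lem:rigid}
There is a distribution on tight assignments with the following property. Let $s$ be a nonnegative affine function on $\BQP(B_N)$, viewed as a polynomial, and let $\lambda_j$ be its coefficient of $p_jp_j'$. Then
$$\|C\lambda\|_1\leq2^{22}\,\mathbb E[s(y)].$$
\end{lemma}

\begin{proof}
Write $j\sim e$ if $c_{ej}\neq0$. Let $Y_e$ be the set of tight assignments supported on $u_e$, $v_e$ and the variables $p_j,p'_j,o_j,o'_j$ with $j\sim e$. Then $0\in Y_e$ and $|Y_e|\leq2^{14}$. Put $\omega_e=\max_{Y_e}s-\min_{Y_e}s$. We first show that $|(C\lambda)_e|\leq14\omega_e$.

Identify each variable with its unit vector. For vectors $X,X'$ with disjoint supports, the second difference
$$s[X,X']=s(y+X+X')-s(y+X)-s(y+X')+s(y)$$
does not depend on the base point $y$ and is bilinear. For two variables, it is the coefficient of their product. Let
$$U=u_e+\sum_{j\sim e}p_j,\qquad V=v_e+\sum_{j\sim e}c_{ej}p_j'.$$
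Since $s[u_e,v_e]=0$, and $s[p_j,p'_{k}]=0$ for $j\neq k$, expanding gives
\begin{equation}\label{eq:identity}
\sum_{j\sim e}c_{ej}\,s[U,p_j']+\sum_{j\sim e}s[p_j,V]-s[U,V]=\sum_{j\sim e}c_{ej}\lambda_j.
\end{equation}
Put $y^-=\sum_{j:\,c_{ej}=-1}(p_j'+o_j)$. All the forms $\Lambda_k$ vanish on $U$, $V$ and $y^-$. Evaluate $s[U,p'_j]$ at the base point $o_j'$, evaluate $s[p_j,V]$ at $y^-+o_j'$, and evaluate $s[U,V]$ at $y^-$. In each case all four points lie in $Y_e$. So each of the at most seven terms on the left of \eqref{eq:identity} has absolute value at most $2\omega_e$, as required.

Each row shares a column with at most nine others. Color the rows with ten colors so that rows of the same color share no column. Pick a color uniformly. For each row $e$ of that color pick $y_e\in Y_e$ uniformly and independently, and let $y=\sum_e y_e$. Each $\Lambda_j$ involves at most one of the $y_e$. Hence $y$ is tight and $s(y)=s(0)+\sum_e(s(y_e)-s(0))$. Since $s\geq0$, the expectation of $s(y)$ given the color is at least
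$$\sum_e\Big(\mathbb E[s(y_e)]-\min_{Y_e}s\Big)\geq2^{-14}\sum_e\omega_e,$$
where $e$ runs over the rows of that color. Averaging over the colors gives $\mathbb E[s(y)]\geq\|C\lambda\|_1/(140\cdot2^{14})$.
\end{proof}

\begin{proposition}\label{prop:rank}
There is $c_0>0$ such that the following holds for large $N$. If $\BQP(B_N)\preceq T(G,a,r)$ and $|E(G)|\leq2^{N/7}$, then every relaxation of $T(G,a,r)$ with coefficients at most $2^{N/3}$ has Chv\'atal rank at least $c_0N^2$.
\end{proposition}

\begin{proof}
Let $\phi$ map $\BQP(B_N)$ onto a face of $T=T(G,a,r)$. Let $p,p'$ be the variables $p_j,p_j'$ of the column of $f_0$, and let $\mathbf e$ be the unit vector of the coordinate $pp'$. With the distribution of Lemma~\ref{lem:rigid}, put
$$x_\varepsilon=\phi\left(\mathbb E[\hat y]-\varepsilon\mathbf e\right).$$
Then $x_0\in T$, but $x_\varepsilon\notin T$ for $\varepsilon>0$. To see the latter, take $\lambda\geq0$ with $C\lambda=0$ and $f_0>0$. The multilinear form of $\frac12\sum_j\lambda_j\Lambda_j(\Lambda_j-1)$ has no term $u_ev_e$, so it is a nonnegative affine function on $\BQP(B_N)$. It vanishes on tight assignments, so its value at $\mathbb E[\hat y]-\varepsilon\mathbf e$ is $-\varepsilon f_0<0$. As $\BQP(B_N)$ is full-dimensional, $x_\varepsilon$ lies in the affine hull of the face but not in the face, and hence not in $T$.

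Let $\alpha^Tx\leq b$ be valid for $T$, with $\alpha$ and $b$ integral. Then $s=b-\alpha^T\phi$ is nonnegative on $\BQP(B_N)$ and has integer coefficients. Let $\sigma=\mathbb E[s(y)]\geq0$, and let $\rho$ be the coefficient of $pp'$ in $s$. The slack of the inequality at $x_\varepsilon$ is $\sigma-\varepsilon\rho$. Put $M=2^{-22}\gamma N$ and $\varepsilon_0=2^{-22-N/2}$. We have two facts.
\begin{itemize}
\item[(a)] If $\rho\leq2^{N/2}$, then the inequality holds at $x_\varepsilon$ for $0\leq\varepsilon\leq\varepsilon_0$.
\item[(b)] If $2^{N/2}\leq\rho\leq2^N$, then $\sigma\geq M$.
\end{itemize}
For (a) we may assume $\rho>0$. Then $2^N$ does not divide $\rho$, so the vector $C\lambda$ of Lemma~\ref{lem:rigid} is nonzero and $\sigma\geq2^{-22}$. Fact (b) follows from Lemmas~\ref{lem:arith} and~\ref{lem:rigid}.

Since $\rho$ is a second difference of $s$ at four binary points, $|\rho|\leq2\|\alpha\|_1$. So (a) applies to the inequalities that describe the relaxation, after their right-hand sides are rounded down. The relaxation therefore contains $x_{\varepsilon_0}$.

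Put $\varepsilon_1=(M+1)2^{-N}$, and suppose that a relaxation $R$ contains $x_\varepsilon$, where $\varepsilon_1\leq\varepsilon\leq\varepsilon_0$. We claim that every cut for $R$ holds at $x_{\varepsilon'}$, where $\varepsilon'=\varepsilon M/(M+1)$. A cut is valid for $T$ and satisfies $\sigma+1>\varepsilon\rho$. By (a) we may assume $\rho>2^{N/2}$. Then $\sigma\geq M$: this is (b) if $\rho\leq2^N$, and it follows from $\sigma+1>\varepsilon_1\rho$ otherwise. Hence
$$\varepsilon'\rho<(\sigma+1)\frac M{M+1}\leq\sigma,$$
which proves the claim. As $x_{\varepsilon'}\in R$ by convexity, this point survives the round.

It follows that a point outside $T$ survives at least $M\ln(\varepsilon_0/\varepsilon_1)$ rounds. For large $N$ this is at least $MN/4$.
\end{proof}

\subsection{Folded hyperwebs}

It remains to find $\STAB(\Gamma(B_N))$ in a Tur\'an polytope, with $N$ close to $n^r$. We transmit each constraint along a segment of one of the hyperwebs of \cite{Ray}.

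\begin{definition}
Let $\ell\geq2r$ be odd. A \emph{web model} of a graph $\Gamma$ is an $r$-graph built as follows. For each $v\in V(\Gamma)$ take a set $E_v$ of $r$ new vertices, called a \emph{port}. For each edge $uv$, oriented in some way, take a \emph{wire} $w_1,\ldots,w_{\ell+r}$. Its first $r$ vertices are those of $E_u$ in some order, its last $r$ are those of $E_v$ in some order, and its other vertices are new. A \emph{window} is a set of $r+1$ consecutive vertices of a wire, and the edges of the model are the $r$-subsets of windows. An edge is \emph{free} if it consists of $r$ consecutive vertices, and it is \emph{fixed} otherwise.
\end{definition}

Each window contains two free edges and $r-1\geq1$ fixed edges, and the fixed edges contain both of its ends. The windows are the only $(r+1)$-cliques. Indeed, no edge meets two ports, so such a clique has a vertex outside the ports. It thus lies on one wire, where its positions differ pairwise by at most $r$.

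A web model has too many vertices, so we identify many of them. The folding below lets many wires share a fixed edge, while free edges are kept apart.

\begin{definition}
Let $W_0$ be a web model of a graph $\Gamma_0$, and let $\tau:\Gamma\to\Gamma_0$ be a homomorphism. Copying the port of $\tau(v)$ for each vertex $v$, and the wire of $\tau(u)\tau(v)$ for each edge $uv$, gives a web model $W$ of $\Gamma$. The \emph{type} of $v$ is $\tau(v)$, and the type of a vertex or edge of $W$ is its original in $W_0$.

An \emph{addressing} gives each vertex of $W$ an address in a finite metric space $A$, so that on every wire the addresses of $w_i$ and $w_{i+r}$ are at distance at most $1$. Two distinct free edges \emph{clash} if they have the same type and the distances between the addresses of their corresponding vertices add up to at most $2$. The \emph{folded model} is the $r$-graph on $V(W_0)\times A$ obtained by sending each vertex of $W$ to its type and address.
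\end{definition}

\begin{lemma}\label{lem:fold}
If no two free edges clash, then the folded model $H$ satisfies $\STAB(\Gamma)\preceq T(H,r+1,r)$.
\end{lemma}

\begin{proof}
Distinct free edges have distinct images in $H$. By their types, these are also distinct from the images of fixed edges.

Let $Q$ be an $(r+1)$-clique of $H$. Its types are distinct and form a clique of $W_0$, hence a window. So $Q$ contains the images of two free edges $F$ and $F'$, and its other edges are images of fixed edges. Because of these fixed edges, the two end vertices of $Q$ have addresses at distance at most $1$.

One of $F,F'$ is not a port, say $F'$. Let $F''$ be the free edge that is next to $F'$ on its wire and has the type of $F$. The images of $F$ and $F''$ share $r-1$ vertices. The remaining vertex of each has an address within distance $1$ of that of the same end of $Q$. Since there is no clash, $F''=F$. So the $(r+1)$-cliques of $H$ are exactly the images of the windows of $W$.

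Now set the images of all fixed edges to one. If $F_0,\ldots,F_\ell$ are the free edges along a wire, the remaining constraints are $x_{F_i}+x_{F_{i+1}}\leq1$. This face is the stable set polytope of an odd subdivision of $\Gamma$ (compare \cite{Wol}). Impose equality for $0\leq i\leq\ell-2$ on every wire. Then $x_{F_1},\ldots,x_{F_{\ell-1}}$ alternate between $1-x_{F_0}$ and $x_{F_0}$. As $\ell$ is odd, the last constraint on the wire of $uv$ becomes $x_{E_u}+x_{E_v}\leq1$.
\end{proof}

\subsection{Dense hosts}

A dense host need not contain a prescribed folded model. We therefore fold a model of a redundant structure, any constant fraction of which contains what we need.

A \emph{$\mu$-expander} is a $\Delta$-regular graph whose eigenvalues, apart from the first, are at most $\mu\Delta$ in absolute value. For every $\mu>0$ there is a $\Delta$ for which such graphs exist on every large number of vertices \cite{Fri}. The next lemma is essentially due to Alon and Chung \cite{AC}. We use the depth-first search argument of \cite{BKS}.

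\begin{lemma}\label{lem:path}
Let $D$ be an $(\varepsilon/8)$-expander on $M\geq 8/\varepsilon$ vertices. Every set of at least $\varepsilon|E(D)|$ of its edges contains a path on $\lfloor\varepsilon M/8\rfloor$ vertices.
\end{lemma}

\begin{proof}
These edges contain a subgraph of minimum degree at least $\varepsilon\Delta/2$. Run a depth-first search on it until $\lfloor\varepsilon M/8\rfloor$ vertices are finished or the search ends. Let $X$ be the set of finished vertices and let $Y$ be the stack, which is a path. All neighbors of $X$ in the subgraph lie in $X\cup Y$. If the path is too short, then $|Y|\leq|X|$, and the expander mixing lemma gives
$$\frac{\varepsilon\Delta}2|X|\leq\frac{2\Delta|X|^2}M+\frac{\sqrt2\,\varepsilon\Delta}8|X|\leq\frac{2+\sqrt2}8\,\varepsilon\Delta|X|,$$
a contradiction.
\end{proof}

Each edge of $D$ gives a copy of $K_{64}$ in $D^+$, and so a copy of $\Gamma(K_{64})$ in $\Gamma(D^+)$. We call this copy a \emph{cell}. The \emph{web} of a cell is the corresponding part of a web model of $\Gamma(D^+)$. Its size depends only on $r$ and $\ell$, and not on the degree of $D$.

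\begin{lemma}\label{lem:cells}
Let $D$ be an $(\varepsilon/8)$-expander on $M$ vertices, with $M$ large. Take a folded model of $\Gamma(D^+)$ and an injection of its vertices into an $r$-graph $G'$, both possibly random. Call a cell \emph{good} if all edges of its web are sent to edges of $G'$ and none of its free edges is in a clash. If every cell is good with probability at least $\varepsilon$, then
$$\BQP(B_N)\preceq T(G',r+1,r)\quad\text{for }N=\lfloor\varepsilon M/8\rfloor-1.$$
\end{lemma}

\begin{proof}
In some outcome, at least an $\varepsilon$-fraction of the cells are good. By Lemma~\ref{lem:path} and \eqref{eq:narrow}, the union of the good cells contains a copy of $\Gamma(B_N)$. Restrict the types and addresses to this copy. The resulting folded model has no clash and embeds in $G'$. Now apply Lemmas~\ref{lem:bqp} and~\ref{lem:fold}.
\end{proof}

\subsubsection{Hosts with many large cliques}

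\begin{theorem}\label{thm:main}
For all $a>r\geq2$ there is an integer $t$ such that, for every $\delta>0$, the following holds for some $c>0$ and all large $n$. Let $G$ be an $r$-graph on $n$ vertices with at least $\delta n^t$ cliques of size $t$. Then every relaxation of $T(G,a,r)$ with coefficients at most $2^{cn^r}$ has Chv\'atal rank at least $cn^{2r}$.
\end{theorem}

\begin{proof}
Put $\ell=2r+1$, let $m$ be the number of vertices in the web of a cell, and let $t=m+a-r-1$. Lemma~\ref{lem:apex} gives an $r$-graph $G'$ with at least $\delta n^m$ cliques of size $m$.

Let $J$ be a $(\delta/8)$-expander of bounded degree on $q$ vertices, where $q$ is chosen below. The address space is $A=V(J)$ with the graph metric. On $A^r$ we use the sum of the distances in the coordinates. Let $D$ be the graph on $A^r$ in which two tuples are adjacent if they are adjacent in $J$ in every coordinate. Its eigenvalues are products of eigenvalues of $J$, so $D$ is also a $(\delta/8)$-expander.

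Give each vertex of $\Gamma=\Gamma(D^+)$ a \emph{location} in $A^r$. The location of $(i,\xi)$ is the vertex of $D$ from which $i$ comes, and that of $(ij,\xi,\zeta)$ is the vertex from which one of $i,j$ comes. Each location is used a bounded number of times, and two vertices of a cell have equal or adjacent locations. Color $V(\Gamma)$ so that distinct vertices whose locations are within distance $2r+2$ get different colors. The number of colors does not depend on $q$. Let $\Gamma_0$ be the complete graph on the colors, and let $\tau$ be the coloring.

Number the vertices of each port of $W_0$ from $1$ to $r$. Order the wires so that a port vertex with number $j$ always has a position congruent to $j$ modulo $r$. In $W$, the address of vertex number $j$ of $E_v$ is the $j$th coordinate of the location of $v$. A vertex $w_i$ outside the ports gets the address of $w_{i-r}$. This is an addressing, because the two ends of a wire have equal or adjacent locations.

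There is no clash. Indeed, list the addresses of a free edge by position modulo $r$. The resulting tuple is within distance $r$ of the location of either end of its wire. Two distinct free edges of the same type are distinct ports of the same type, or they lie on distinct wires of the same type. In both cases their tuples are within distance $r$ of the locations of two distinct vertices of the same color. These locations are more than $2r+2$ apart, so the tuples are more than $2$ apart.

Now put $q=\lfloor n/|V(W_0)|\rfloor$ and choose a uniformly random injection of $V(W_0)\times A$ into $[n]$. The $m$ vertices in the web of a cell have distinct types, so they are sent to a uniformly random $m$-set. Hence each cell is good with probability at least $\delta$. By Lemma~\ref{lem:cells},
$$\BQP(B_N)\preceq T(G',r+1,r)\preceq T(G,a,r)$$
with $N=\lfloor\delta q^r/8\rfloor-1=\Omega(n^r)$. Proposition~\ref{prop:rank} completes the proof.
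\end{proof}

\begin{corollary}
For fixed $a>r\geq2$, the Chv\'atal rank of $P(K_n^r,a,r)$ is $\Theta(n^{2r})$, and so is that of $P(G,a,r)$ for almost every $r$-graph $G$ on $[n]$. For some $c>0$, this remains true after adding any set of valid inequalities with integer coefficients at most $2^{cn^r}$. In particular, these Tur\'an polytopes have facets that need larger coefficients.
\end{corollary}

\begin{proof}
These hosts have $\Omega(n^t)$ cliques of size $t$, so Theorem~\ref{thm:main} gives the lower bound. The upper bound is the theorem of \cite{DP} that every rational polytope in $[0,1]^d$ has rank $O(d^2)$. The last statement holds because $T(G,a,r)$ itself has rank zero.
\end{proof}

\subsubsection{Hosts above the Tur\'an density}

A host just above the Tur\'an density may have no clique of size $a+1$. The web model must then be $(r+1)$-partite, and this restricts the order in which a wire can enter its ports. We use longer wires, which can carry any address to any other by changing one digit at a time, as in the routing scheme of \cite{VB}.

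We need two forms of supersaturation \cite{Erd,ErS}, both valid for large $n$. First, an $r$-graph with $(\pi(a,r)+\delta)\binom nr$ edges has at least $\delta_1n^a$ cliques of size $a$, where $\delta_1=\delta_1(a,r,\delta)>0$. Second, an $(r+1)$-graph with $\delta_1n^{r+1}$ edges has at least $\delta_2n^{(r+1)m}$ labeled copies of the complete $(r+1)$-partite $(r+1)$-graph with parts of size $m$, where $\delta_2=\delta_2(r,m,\delta_1)>0$.

\begin{theorem}\label{thm:dense}
Let $a>r\geq2$ and $\delta,\eta>0$ be fixed, and let $n$ be large. Let $G$ be an $r$-graph on $n$ vertices with at least $(\pi(a,r)+\delta)\binom nr$ edges. Then every relaxation of $T(G,a,r)$ with coefficients at most $2^{n^{r-\eta}}$ has Chv\'atal rank at least $n^{2r-\eta}$.
\end{theorem}

\begin{proof}
Fix an integer $k>\max(6/\eta,2)$ and an $\ell\geq kr$ with $\ell\equiv1\pmod{2(r+1)}$. Let $m$ be the number of vertices in the web of a cell. By supersaturation and Lemma~\ref{lem:apex}, we obtain $G'$ with at least $\delta_1n^{r+1}$ cliques of size $r+1$. Let $\delta_2$ be as above. Let $D$ be a $(\delta_2/16)$-expander of bounded degree on $M=q^{kr-3}$ vertices, where $q$ is chosen below, and put $\Gamma=\Gamma(D^+)$.

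We first choose the types. Take a proper coloring $\chi:V(\Gamma)\to\{0,1,2\}$. Refine it to a coloring $\tau$ in which two vertices get different colors whenever they lie in a common cell or have a common neighbor. The number of colors does not depend on $q$. Let $\Gamma_0$ be the complete tripartite graph on these colors, with parts given by $\chi$.

We build $W_0$ together with a partition of its vertices into classes $0,\ldots,r$. The port $E_v$ has one vertex in each class other than $\chi(v)$. Along the wire from $u$ to $v$, the $r+1$ classes repeat cyclically, with $w_1$ in class $\chi(v)$ and $w_{r+1}$ in class $\chi(u)$. The first $r$ positions then miss the class $\chi(u)$. Since $\ell\equiv1\pmod{r+1}$, the last $r$ positions miss the class $\chi(v)$. So both ports can be ordered to fit, and every window has one vertex in each class.

We next choose the addresses. Let $A=[q]^k$ with the Hamming metric, where $q=\lfloor(n/|V(W_0)|)^{1/k}\rfloor$. Give the port vertices of $W$ independent uniformly random addresses. On a wire, each sequence $w_j,w_{j+r},w_{j+2r},\ldots$ with $j\in[r]$ runs from one port to the other in at least $k$ steps. Let $w_{j+ir}$ take its first $\min(i,k)$ digits from the last vertex of this sequence, and its other digits from $w_j$. This is an addressing.

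The $rk$ digits of a free edge are independent and uniform. Two distinct free edges of the same type have independent addresses, because distinct wires of the same type share no port. They therefore clash with probability at most $(1+rkq)^2q^{-rk}$. There are $O(M)$ free edges, so a given cell is involved in a clash with probability $O(Mq^{2-rk})=O(1/q)$.

Finally, choose a uniformly random injection of $V(W_0)\times A$ into $[n]$. The vertices in the web of a cell have distinct types, and each of its windows meets all $r+1$ classes. Apply the second supersaturation statement to the $(r+1)$-graph formed by the cliques of $G'$. It shows that the web is sent into $G'$ with probability at least $\delta_2$. So for large $n$, each cell is good with probability at least $\delta_2/2$.

Lemma~\ref{lem:cells} now gives $\BQP(B_N)\preceq T(G,a,r)$ with $N=\Omega(n^{r-3/k})$. Since $6/k<\eta$, the result follows from Proposition~\ref{prop:rank}.
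\end{proof}

\section{Conclusion}

Measured by Chv\'atal rank, the Tur\'an polytope is as complex as a $0/1$-polytope can be, and no class of facets with moderate coefficients changes this. Nearly the same is true of every host whose density exceeds the Tur\'an density by a constant. We do not know whether the loss of $n^\eta$ in Theorem~\ref{thm:dense} is necessary. The first case to decide is whether the triangle relaxation of the balanced complete tripartite graph has rank of order $n^4$.

The all-ones direction remains a separate matter. For graphs and fixed $a$, Theorem~\ref{thm:short} shows that polynomially many cuts suffice there. Whether the same holds for the inequality $\sum_e x_e\leq ex(n,a,r)$, for some fixed $a>r\geq3$, is not settled by our results.

\end{document}
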